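\documentclass[aps,prl,twocolumn]{revtex4-2}
\usepackage{amsmath,amssymb,bm}

\newcommand{\X}{\mathcal{X}}
\newcommand{\KL}[2]{D(#1\,\|\,#2)}
\newcommand{\MMC}{\mathrm{MMC}}

\begin{document}

\title{Minimax entropy production from an averaging identity}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
A device that implements a stochastic map produces extra entropy, the mismatch cost, when its inputs are not drawn from the prior it was built for. For any stochastic map between finite sets, Yousef, Ansbacher, and Wolpert showed that the smallest achievable worst-case mismatch cost is the maximum conditional entropy of the input given the output. They also showed that on each connected component of the map the optimal prior is unique, has full support, obeys a Boltzmann-Gibbs equation, and is the limit of a simple iteration from any full-support start. We give a shorter proof of these statements. One step of the iteration replaces the cost of each state by an average of the costs of the states with which it shares an output. The costs therefore become equal, and a prior with equal costs is optimal. The proof takes no derivatives and uses no minimax or fixed-point theorem. It also shows that the convergence is geometric, at a rate that depends on the map and the starting point.
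\end{abstract}

\maketitle

\textit{Introduction--- }
Suppose that a device takes an input $x$ from a finite set $\X$ and returns one of finitely many outputs $y$, with probability $G(y|x)$. Its expected entropy production depends on the input distribution $p$. It consists of a residual term and a nonnegative \emph{mismatch cost}, which measures how far $p$ is from a \emph{prior} set by the physics of the device~\cite{KW2017,KW2021}. A designer who does not know $p$ can ask for the prior whose worst-case mismatch cost is smallest.

Yousef, Ansbacher, and Wolpert~\cite{YAW} solved this problem and found that the optimal value is $\max_pH_p(X|Y)$. That maximum is known in cryptography as the commitment capacity of a nonredundant channel~\cite{WNI}. Nedi\'c \emph{et al.}~\cite{Nedic} studied the uniqueness and support of its maximizer, under a nonredundancy assumption that Ref.~\cite{YAW} removes. An iteration of Arimoto-Blahut type~\cite{Arimoto,Blahut} for computing it is analyzed in Refs.~\cite{Hayashi,Nedic}.

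The proof in Ref.~\cite{YAW}, the only one of the full result that we know, begins by maximizing the conditional entropy. A Hessian calculation gives strict concavity. Expansions to order $\epsilon\log(1/\epsilon)$ exclude maximizers on the boundary. A gradient calculation with a Lagrange multiplier then shows that all point-mass inputs cost the same. Convergence of the iteration takes a fourth argument, by telescoping divergences and passing to subsequences.

Here we start from the iteration, and a single estimate replaces all four arguments. The estimate is the familiar one by which repeated averaging shrinks the gap between the largest and smallest entries of a vector. The maximum of the conditional entropy is read off at the end.

\textit{Mismatch cost--- }
We use the definitions of Ref.~\cite{YAW}, with natural logarithms. Call two inputs \emph{neighbors}, $x\sim z$, if some output has positive probability under both. Every input is its own neighbor. The connected components of this relation are the \emph{islands} of $G$. For distributions $r$ and $q$ on an island $c$, let
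\begin{align}
\MMC_c(r,q)&=\KL{r}{q}-\KL{Gr}{Gq},\label{eq:mmc}\\
h_c(r)&=H_r(X|Y),
\end{align}
where $D$ is the Kullback-Leibler (KL) divergence and $(X,Y)$ has distribution $r(x)G(y|x)$.

A design is a collection $\bm q=\{q^c\}$ with one prior per island. If $p$ gives island $c$ the weight $p(c)$ and the conditional distribution $p^c$, the total cost is
\begin{equation}
\MMC(p,\bm q)=\sum_cp(c)\,\MMC_c(p^c,q^c).
\label{eq:total}
\end{equation}
The local and global worst-case costs are
\begin{align}
F_c(q)&=\max_r\MMC_c(r,q),\nonumber\\
F_G(\bm q)&=\max_p\MMC(p,\bm q),
\end{align}
and $F_c^*$ and $F_G^*$ denote their minima over priors. A prior that vanishes somewhere on its island has infinite worst-case cost (Supplemental Material Sec.~\ref{S:point}).

\textit{Deterministic maps--- }
The deterministic case shows what to look for. All inputs of an island then give the same output, so a point mass on $x$ costs $-\log q(x)$. The largest of these costs is smallest when they are all equal, that is, when $q$ is uniform. This gives $F_c^*=\log|c|$. In general, we call a full-support prior on an island an \emph{equalizer} if every point mass on that island has the same cost.

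\textit{Stochastic maps--- }
Write $d_c(x,q)=\KL{G(\cdot|x)}{Gq}$. Under a full-support prior $q$, a point mass on $x$ costs
\begin{equation}
\varphi_c(x,q)=-\log q(x)-d_c(x,q).
\label{eq:phi}
\end{equation}
The iteration of Ref.~\cite{YAW} is
\begin{equation}
q_{k+1}(x)=\frac{e^{-d_c(x,q_k)}}{\sum_{z\in c}e^{-d_c(z,q_k)}}
\;\propto\;q_k(x)\,e^{\varphi_c(x,q_k)},
\label{eq:iter}
\end{equation}
so it moves prior probability toward the expensive states. We prove the following statement, which is the main result of Ref.~\cite{YAW} with the monotonicity and geometric rate in (iii) added.

\medskip
\noindent\textbf{Theorem.} \emph{Let $G$ be any stochastic map between finite sets, and let $c$ be any of its islands.}

(i) \emph{For every full-support prior $q$ on $c$, some point mass is a worst-case input:}
\begin{equation}
F_c(q)=\max_{x\in c}\varphi_c(x,q).
\label{eq:pm}
\end{equation}

(ii) \emph{$F_c$ has exactly one minimizer $q_c^*$. It is an equalizer, it is the only maximizer of $h_c$, and $F_c^*=h_c(q_c^*)$. It is also the only full-support solution of}
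\begin{equation}
q(x)=\frac{e^{-d_c(x,q)}}{\sum_{z\in c}e^{-d_c(z,q)}}.
\label{eq:gibbs}
\end{equation}

(iii) \emph{From any full-support $q_0$, the iterates \eqref{eq:iter} converge geometrically to $q_c^*$, and $F_c(q_k)$ never increases.}

(iv) \emph{$F_G(\bm q)=\max_cF_c(q^c)$, and}
\begin{equation}
F_G^*=\max_cF_c^*=\max_pH_p(X|Y).
\label{eq:main}
\end{equation}
\emph{A design is optimal exactly when $F_c(q^c)\le F_G^*$ on every island.}
\medskip

The proof has three steps. First, the mismatch cost is the mean KL divergence between the true posterior of the input and the posterior $q(x|y)$ computed from the prior. This gives (i), and shows that the cost vanishes only when the input distribution equals the prior (Sec.~\ref{S:point}).

Second, and this is the new step, Bayes' rule shows that the costs $\varphi_k(x)=\varphi_c(x,q_k)$ obey
\begin{equation}
\varphi_{k+1}(x)=\sum_yG(y|x)\log\sum_zq_k(z|y)\,e^{\varphi_k(z)}.
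\label{eq:avg}
\end{equation}
The right side is a mean of the old costs of the neighbors of $x$. Hence the largest cost cannot rise. A bound on the largest cost keeps the weights of the mean away from zero, so the costs level out across the island and the priors converge to an equalizer (Sec.~\ref{S:avg}).

Third, an equalizer is the unique solution of both optimization problems, the minimization of $F_c$ and the maximization of $h_c$ (Sec.~\ref{S:opt}).

These three sections are the whole proof. Section~\ref{S:bounds} records explicit error bounds. Section~\ref{S:short} gives a one-paragraph substitute for the second step, for readers who do not need (iii).

\textit{Discussion--- }
The proof uses only the nonnegativity of KL divergence, with its equality case, and the concavity of the logarithm. It allows zero entries in $G$ and inputs with identical output distributions. We have not revisited the continuous-time results of Ref.~\cite{YAW}.

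Several ingredients are borrowed. The identities of the first step, their equality case, and the lower bound in the third step appear in Ref.~\cite{YAW}, which credits the equality case to Ref.~\cite{Nedic}. The link between maximum entropy, minimax logarithmic loss, and equalizers is due to Tops{\o}e~\cite{Topsoe} and to Gr\"unwald and Dawid~\cite{GD}. The contraction estimate comes from the classical convergence proof for finite Markov chains, and was used for value iteration by White~\cite{White} and Odoni~\cite{Odoni}. Geometric rates are known for iterations of this kind, under an additional inequality~\cite{Hayashi} or for other information measures~\cite{Tsai}, and we claim no priority for the rate. Our contribution is to notice Eq.~\eqref{eq:avg} and to derive the theorem from it.

Equation~\eqref{eq:avg} has a structural explanation. The unnormalized update
\begin{equation}
e^{-d_c(x,q)}=\prod_{y:\,G(y|x)>0}\left[\frac{(Gq)(y)}{G(y|x)}\right]^{G(y|x)}
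\end{equation}
is monotone in $q$ and homogeneous of degree one. In the language of nonlinear Perron-Frobenius theory~\cite{GG}, $q_c^*$ is its positive eigenvector, $e^{F_c^*}$ is the eigenvalue, and Eq.~\eqref{eq:iter} is the power method. The designer's problem is then the Collatz-Wielandt formula for that eigenvalue. The proof below does not rely on this theory.

\clearpage
\onecolumngrid
\setcounter{section}{0}
\setcounter{secnumdepth}{3}
\setcounter{equation}{0}
\renewcommand{\thesection}{S\Roman{section}}
\renewcommand{\theequation}{S\arabic{equation}}

\begin{center}
{\large\bfseries Supplemental Material for ``Minimax entropy production from an averaging identity''}
\end{center}

Sections~\ref{S:point}--\ref{S:opt} prove the theorem. The last two sections are optional. Except when combining islands, we fix one island with $n$ states and drop the label $c$. For $(Gq)(y)>0$, the posterior under $q$ is $q(x|y)=q(x)G(y|x)/(Gq)(y)$. Terms of weight zero are omitted from all sums.

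\section{Posteriors and point masses}
\label{S:point}

For $q(x)>0$, Eq.~\eqref{eq:phi} can be written as a sum of nonnegative terms,
\begin{equation}
\varphi(x,q)=\sum_yG(y|x)\log\frac{1}{q(x|y)}.
\label{S:eq:phi}
\end{equation}
Let the support of $p$ lie in that of $q$. Averaging the identity
$\log\frac{p(x|y)}{q(x|y)}=\log\frac{p(x)}{q(x)}-\log\frac{(Gp)(y)}{(Gq)(y)}$
with weights $p(x)G(y|x)$ gives
\begin{equation}
\MMC(p,q)=\sum_y(Gp)(y)\,\KL{p(\cdot|y)}{q(\cdot|y)}
=\sum_xp(x)\varphi(x,q)-h(p).
\label{S:eq:id}
\end{equation}

Now let $q$ have full support. Since $h\ge0$, the last expression is at most $\max_x\varphi(x,q)$. A point mass on a maximizing state has $h=0$ and attains this bound. This proves (i).

The middle expression shows that
\begin{equation}
\MMC(p,q)\ge0,\qquad\text{with equality only for }p=q.
\label{S:eq:strict}
\end{equation}
Indeed, equality makes the two posteriors agree whenever $(Gp)(y)>0$. This means that $p(x)/q(x)=(Gp)(y)/(Gq)(y)$ for every $x$ with $G(y|x)>0$. The same equation holds when $(Gp)(y)=0$, because both sides vanish. So $p/q$ takes equal values at neighbors. It is therefore constant on the island, and the constant is $1$.

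For a prior without full support, Eq.~\eqref{eq:mmc} may read $\infty-\infty$, and we use the posterior form \eqref{S:eq:phi} instead. Connectedness gives states $x$ and $z$ that share an output $y$ and have $q(x)=0<q(z)$. Then $q(x|y)=0$, so $\varphi(x,q)=+\infty$. This is also the limit of $\varphi(x,q')$ as full-support priors $q'$ approach $q$. Such priors are never optimal.

\section{Why the iteration reaches an equalizer}
\label{S:avg}

Start Eq.~\eqref{eq:iter} from any full-support $q_0$. Every iterate then has full support. Let $M_k$ and $m_k$ be the largest and smallest values of $\varphi_k=\varphi(\cdot,q_k)$, and let $w_k=M_k-m_k$.

Because $q_{k+1}\propto q_ke^{\varphi_k}$, the new posterior is
\begin{equation}
q_{k+1}(x|y)=\frac{q_k(x|y)\,e^{\varphi_k(x)}}{\sum_zq_k(z|y)\,e^{\varphi_k(z)}}.
\end{equation}
Insert this in Eq.~\eqref{S:eq:phi}. The numerator contributes $\varphi_k(x)-\varphi_k(x)=0$, which leaves
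\begin{equation}
\varphi_{k+1}(x)=\sum_yG(y|x)\log\sum_zq_k(z|y)\,e^{\varphi_k(z)}.
\label{S:eq:avg}
\end{equation}
Hence $m_k\le m_{k+1}\le M_{k+1}\le M_k$.

Let $\gamma$ be the smallest positive value of $G(y|x)$ on the island. Each term of $\varphi_j(z)$ in Eq.~\eqref{S:eq:phi} is at most $M_j\le M_0$, so $q_j(z|y)\ge e^{-M_0/\gamma}$ whenever $G(y|z)>0$. Thus $G(y|x)q_j(z|y)\ge\kappa:=\gamma e^{-M_0/\gamma}$ whenever $x$ and $z$ share the output $y$. For $j\ge k$ and $x\sim z$, concavity of the logarithm in Eq.~\eqref{S:eq:avg} gives
\begin{equation}
\varphi_{j+1}(x)-m_k\;\ge\;\sum_{y,z'}G(y|x)\,q_j(z'|y)\,[\varphi_j(z')-m_k]\;\ge\;\kappa\,[\varphi_j(z)-m_k],
\label{S:eq:step}
\end{equation}
since every bracket is nonnegative. A state with $\varphi_k=M_k$ can be joined to any other state by a chain of exactly $n$ steps between neighbors, repeating states if necessary. Applying Eq.~\eqref{S:eq:step} along the chain gives $m_{k+n}-m_k\ge\kappa^nw_k$. Together with $M_{k+n}\le M_k$, this yields
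\begin{equation}
w_{k+n}\le(1-\kappa^n)\,w_k.
\label{S:eq:contract}
\end{equation}

Finally, let $Z_k=\sum_zq_k(z)e^{\varphi_k(z)}$. Then $\log Z_k$ lies between $m_k$ and $M_k$, so
\begin{equation}
|\log q_{k+1}(x)-\log q_k(x)|=|\varphi_k(x)-\log Z_k|\le w_k.
\label{S:eq:cauchy}
\end{equation}
The $w_k$ decay geometrically, so each $\log q_k(x)$ converges geometrically to a finite limit. The limiting distribution $q^*$ therefore has full support. Since $w_k\to0$, continuity makes $\varphi(\cdot,q^*)$ constant. Thus $q^*$ is an equalizer.

\section{Why an equalizer solves the minimax problem}
\label{S:opt}

Let $q^*$ be any equalizer, with common cost $\lambda$. By (i), $F(q^*)=\lambda$. For every distribution $p$ and every full-support $q$, Eq.~\eqref{S:eq:id} gives
\begin{align}
h(p)&=\lambda-\MMC(p,q^*),\label{S:eq:hmax}\\
F(q)&\ge\sum_xq^*(x)\varphi(x,q)=\lambda+\MMC(q^*,q),\label{S:eq:Fmin}
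\end{align}
where the second line uses $h(q^*)=\lambda$ from the first. By Eq.~\eqref{S:eq:strict}, $q^*$ is the only maximizer of $h$ and the only minimizer of $F$, and both optimal values equal $\lambda$. In particular there is only one equalizer, so the limit in Sec.~\ref{S:avg} does not depend on $q_0$. By Eq.~\eqref{eq:phi}, a full-support $q$ is an equalizer exactly when $q(x)\propto e^{-d(x,q)}$, which is Eq.~\eqref{eq:gibbs}. Since $F(q_k)=M_k$ is nonincreasing, (ii) and (iii) are proved.

It remains to combine the islands. Each possible output comes from a single island $c$, and its posterior under $p$ is its posterior under $p^c$. Hence $H_p(X|Y)=\sum_cp(c)h_c(p^c)$. In this sum and in Eq.~\eqref{eq:total}, the weights $p(c)$ and the conditionals $p^c$ can be chosen freely. Therefore
\begin{equation}
\max_pH_p(X|Y)=\max_cF_c^*,\qquad F_G(\bm q)=\max_cF_c(q^c).
\end{equation}
The second expression is at least $\max_cF_c^*$, with equality when $q^c=q_c^*$ on every island. It attains this minimum exactly when no $F_c(q^c)$ exceeds it. This proves (iv) and completes the proof of the theorem.

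\section{Error bounds for the iteration}
\label{S:bounds}

Since $h(q_k)$ is the $q_k$-average of $\varphi_k$, the theorem and Eqs.~\eqref{S:eq:contract} and \eqref{S:eq:cauchy} give
\begin{equation}
m_k\le h(q_k)\le F^*\le M_k,\qquad
w_k\le w_0(1-\kappa^n)^{\lfloor k/n\rfloor},\qquad
\left|\log\frac{q_k(x)}{q^*(x)}\right|\le\sum_{j\ge k}w_j\le\frac{n\,w_k}{\kappa^n}.
\end{equation}
The constant $\kappa^n$ depends on $G$ and $q_0$ and can be very small. The first chain of inequalities does not involve it and can be used as a stopping rule.

Reference~\cite{YAW} also gives a $1/k$ bound with a better constant. For completeness we recover it by the same telescoping argument, which goes back to Arimoto~\cite{Arimoto}. Substituting $q_{k+1}=q_ke^{\varphi_k}/Z_k$ and using Eq.~\eqref{S:eq:id} gives, for every $p$,
\begin{equation}
\KL{p}{q_{k+1}}=\KL{Gp}{Gq_k}+\log Z_k-h(p).
\end{equation}
The choices $p=q_k$ and $p=q_{k+1}$ show that $h(q_k)\le\log Z_k\le h(q_{k+1})$. The choice $p=q^*$, with $\MMC(q^*,q_k)\ge0$, then shows that $F^*-h(q_{k+1})\le\KL{q^*}{q_k}-\KL{q^*}{q_{k+1}}$. Summing over the iterations and using the monotonicity of $h(q_k)$ yields $F^*-h(q_k)\le\KL{q^*}{q_0}/k$ for $k\ge1$.

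\section{A shortcut when the iteration is not needed}
\label{S:short}

Parts (i), (ii), and (iv) use Sec.~\ref{S:avg} only for the existence of an equalizer. That fact alone follows from a mixing argument adapted from Tops{\o}e~\cite{Topsoe}.

Let $s$ maximize the continuous function $h$ on the simplex, with value $h^*$. Fix a state $x$, and put $r=(1-\epsilon)s+\epsilon\delta_x$, where $\delta_x$ is the point mass on $x$ and $0<\epsilon<1$. Equation~\eqref{S:eq:id}, applied to the pairs $(r,r)$ and $(s,r)$, gives
\begin{equation}
h^*\ge h(r)=(1-\epsilon)\sum_zs(z)\varphi(z,r)+\epsilon\,\varphi(x,r)\ge(1-\epsilon)h^*+\epsilon\,\varphi(x,r).
\end{equation}
So $\varphi(x,r)\le h^*$ for every $x$ and $\epsilon$. If $s$ lacked full support, some $x$ with $s(x)=0$ would share an output $y$ with a state in the support. Then $r(x|y)\to0$ and $\varphi(x,r)\to\infty$ as $\epsilon\to0$, a contradiction. Hence $s$ has full support, and letting $\epsilon\to0$ gives $\varphi(x,s)\le h^*$ for all $x$. The $s$-average of these costs is $h(s)=h^*$, so they all equal $h^*$. Thus $s$ is an equalizer, and Sec.~\ref{S:opt} applies.

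\end{document}
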